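\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\acc}{\operatorname{acc}}

\begin{document}
\title{A Short Proof of Convergence for the Sum-Matched Sampler in Large-Scale Educational Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{BMM} state that the proposal of the sum-matched sampler converges almost surely to the true ability as the test grows. We obtain the convergence and its rate together, from one count and one application of Hoeffding's inequality. The statement needs a hypothesis, and for every continuous prior we determine the exact one. We also show that the acceptance rate tends to one for Rasch items, and compute its generally smaller limit when the items differ in discrimination.
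\end{abstract}

\section{Introduction}
A \emph{plausible value} for a student with binary responses $x_1,\dots,x_n$ is a draw from the posterior of ability,
\begin{equation}\label{post}
f(\eta\mid\mathbf{x})\propto f_0(\eta)\prod_{i=1}^n F_i(\eta)^{x_i}\bigl(1-F_i(\eta)\bigr)^{1-x_i}.
\end{equation}
Here $f_0$ is the density of the prior $F_0$, and each \emph{item response function} $F_i$ is a distribution function. The leading example is the \emph{two-parameter logistic (2PL) model},
\begin{equation}\label{twopl}
F_i(\eta)=\frac{\exp(a_i\eta+b_i)}{1+\exp(a_i\eta+b_i)},\qquad a_i>0,
\end{equation}
which is the Rasch model when the discriminations $a_i$ are equal.

\citet{MMBG} proposed a cheap sampler for (\ref{post}). One draws a value from each of $F_0,\dots,F_n$ and selects the $(x_++1)$th smallest, where $x_+$ is the number of correct answers. \citet{BMM} call this the \emph{sum-matched approximate Bayes (SM-AB) algorithm}, and the \emph{SM-MH algorithm} when a Metropolis-Hastings step is added. Their main result, Lemma~2 of their paper, is that the selected value converges almost surely to the true ability. They go on to argue that the error is of order $n^{-1/2}$ and that the acceptance rate tends to one.

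Our goal is a simpler proof. Theorem~\ref{main} gives both the convergence and an error bound in a few lines. We should say at the outset that the original assertions cannot be proved exactly as printed. The convergence is stated for arbitrary distributions, and Example~\ref{hard} refutes this. Theorem~\ref{exact} therefore gives a necessary and sufficient condition, so that every model of the form (\ref{post}) in which the conclusion is true is covered. The assertion about acceptance holds for Rasch items but fails for the general 2PL, and Theorems~\ref{rasch} and~\ref{general} treat these two cases.

We begin with a counting lemma, then turn to the behaviour of the algorithms on long tests, and close with a comparison to earlier work.

\section{A Lemma}
Let $F_0,F_1,\dots$ be arbitrary distribution functions. Let $Z^*_r$ and $Z_r$, $r\ge0$, be mutually independent, with $Z^*_r$ and $Z_r$ both distributed as $F_r$. The starred variables describe the student, whose ability, responses and score are
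\[
\eta=Z_0^*,\qquad X_i=\one{Z_i^*\le\eta},\qquad X_+=\sum_{i=1}^nX_i .
\]
The others are the \emph{auxiliary variables} of the algorithm, and the \emph{proposal} $T_n$ is the $(X_++1)$th smallest of $Z_0,\dots,Z_n$.\footnote{This is the order statistic $Z_{[(n+1)p_n]}$ of \citet{BMM}. The dependence of $X_+$ on $n$ is left implicit.} Finally, put
\[
S_n(t)=\sum_{i=1}^n\one{Z_i\le t},\qquad m_n(t)=\frac1n\sum_{i=1}^nF_i(t).
\]

\begin{lemma}\label{count}
If $T_n>t$ then $S_n(t)\le X_+$. If $T_n\le t$ then $S_n(t)\ge X_+$.
\end{lemma}
\begin{proof}
We have $T_n\le t$ exactly when at least $X_++1$ of $Z_0,\dots,Z_n$ are at most $t$. Their number is $S_n(t)$ or $S_n(t)+1$.
\end{proof}

One may think of $S_n(t)$ as the score of a rival student with ability $t$, whose expected proportion correct is $m_n(t)$. The proposal can exceed $t$ only if this rival fails to beat our student.

We write $P_\eta$ and $E_\eta$ for probability and expectation given $\eta$. We will use the inequality of \citet[Theorem~2]{Hoeffding}: if $\Sigma$ is a sum of $\ell$ independent variables, each confined to an interval of length one, then for $u\ge0$,
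\begin{equation}\label{hoeff}
P(\Sigma\le E\Sigma-u)\le e^{-2u^2/\ell}
\quad\text{and}\quad
P(\Sigma\ge E\Sigma+u)\le e^{-2u^2/\ell}.
\end{equation}

\section{Efficiency of the SM-AB Algorithm on Long Tests}

\subsection{Convergence}
On a long test, an abler rival is very likely to win. This is all that the proof uses.

\begin{theorem}\label{main}
For arbitrary $F_0,F_1,\dots$ and $s<\eta<t$,
\begin{equation}\label{tails}
P_\eta(T_n>t)\le e^{-n[m_n(t)-m_n(\eta)]^2},\qquad
P_\eta(T_n\le s)\le e^{-n[m_n(s)-m_n(\eta)]^2}.
\end{equation}
Consequently, $T_n\to\eta$ with $P_\eta$-probability one whenever
\begin{equation}\label{sep}
\frac{n}{\log n}\,[m_n(t)-m_n(\eta)]^2\to\infty\qquad\text{for every }t\ne\eta .
\end{equation}
\end{theorem}
\begin{proof}
Given $\eta$, the difference $S_n(t)-X_+$ is a sum of $2n$ independent terms, each confined to an interval of length one, and its mean is $n[m_n(t)-m_n(\eta)]\ge0$. By Lemma~\ref{count}, $T_n>t$ forces this sum to be at most zero, so (\ref{hoeff}) gives the first bound. Likewise, $T_n\le s$ forces $S_n(s)-X_+\ge0$, which gives the second. Under (\ref{sep}), with $s=\eta-1/k$ and $t=\eta+1/k$, both bounds are eventually below $n^{-2}$. By the Borel-Cantelli lemma, almost surely, for each integer $k\ge1$ we have $|T_n-\eta|\le1/k$ for all large $n$.
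\end{proof}

Condition (\ref{sep}) is mild. It holds at every $\eta$ if a fixed positive fraction of the items are logistic or normal-ogive with $(a_i,b_i)$ in a compact subset of $(0,\infty)\times\mathbb{R}$, whatever the other items and the prior may be. Indeed, $|m_n(t)-m_n(\eta)|$ then stays away from zero. Some condition is unavoidable, even in the Rasch model.

\begin{example}[Items That Become Too Hard]\label{hard}
Take $a_i=1$ and $b_i=-i$ in (\ref{twopl}), with a normal prior. For every $t$ we have $\sum_iF_i(t)\le\sum_ie^{t-i}<\infty$, so $Z_i^*\to\infty$ and $Z_i\to\infty$ almost surely. The score is then eventually constant, and $T_n$ eventually equals one fixed $Z_r$. Almost surely no $Z_r$ equals $\eta$. Hence $T_n\to\eta$ has probability zero.\footnote{The original proof passes from the vanishing difference of two empirical distribution functions to the agreement of the indicators that they lie below a level $p$. This step is not valid when both functions approach $p$.}
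\end{example}

In this example the score stops carrying new information about ability. The next theorem, which uses Lemma~\ref{count} and no inequality at all, shows that the proposal succeeds whenever any monotone scoring rule does.

\begin{theorem}\label{exact}
Let $F_0$ be continuous and $F_1,F_2,\dots$ arbitrary. Then $T_n\to\eta$ almost surely if and only if there are non-decreasing functions $g_n$ such that $g_n(X_+)\to\eta$ almost surely.
\end{theorem}
\begin{proof}
If $T_n\to\eta$ almost surely, then by Fubini's theorem this remains true for some fixed realization of the auxiliary variables. For that realization, $T_n$ is a non-decreasing function of $X_+$.

Conversely, let $G$ be the set of $t$ for which $g_n(S_n(t))\to t$ almost surely. Given $\eta=t$, the sequence of scores is distributed as $(S_n(t))_{n\ge1}$, so $\eta\in G$ almost surely. Let $D$ be a countable dense subset of $G$. Almost surely, $g_n(X_+)\to\eta$ and $g_n(S_n(t))\to t$ for all $t\in D$. For $s,t\in D$ with $s<\eta<t$, monotonicity then gives $S_n(s)<X_+<S_n(t)$ for large $n$, and Lemma~\ref{count} gives $s<T_n\le t$. Like any set of reals, $G$ has at most countably many points that are isolated on one side. Since $F_0$ is continuous, $\eta$ is almost surely not among them, so $s$ and $t$ can be taken arbitrarily close to $\eta$.
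\end{proof}

\subsection{Convergence Rate}
On the scale of expected scores, the rate is $n^{-1/2}$ for all continuous item response functions, with no need for (\ref{sep}).

\begin{corollary}\label{band}
If $F_1,\dots,F_n$ are continuous, then for $\varepsilon>0$,
\begin{align*}
P_\eta\bigl(|m_n(T_n)-m_n(\eta)|>\varepsilon\bigr)&\le2e^{-n\varepsilon^2},\\
P\bigl(|m_n(T_n)-X_+/n|>\varepsilon\bigm|X_+\bigr)&\le2e^{-2n\varepsilon^2}.
\end{align*}
\end{corollary}
\begin{proof}
Let $c$ be $m_n(\eta)$ in the first case and $X_+/n$ in the second. The event $m_n(T_n)>c+\varepsilon$ is empty if $c+\varepsilon\ge1$. Otherwise it implies $T_n>t$, where $t$ solves $m_n(t)=c+\varepsilon$. In the first case, apply (\ref{tails}). In the second, Lemma~\ref{count} gives $S_n(t)\le nm_n(t)-n\varepsilon$, and (\ref{hoeff}) applies with $\ell=n$. The lower tails are symmetric.
\end{proof}

Thus, whatever the score, at least 95\% of the proposals fall in the Hoeffding band of half-width $\sqrt{\log(40)/(2n)}$ around the observed proportion correct. This is the width used by \citet{BMM}. Around the expected proportion correct, a band $\sqrt2$ times as wide suffices.

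To return to the ability scale, call a 2PL model \emph{bounded} if $1/K\le a_i\le K$ and $|b_i|\le K$ for some $K$ and all $i$. Then $m_n'\ge\lambda$ on $[\eta-1,\eta+1]$, where $\lambda>0$ depends only on $K$ and $\eta$, and (\ref{tails}) yields
\begin{equation}\label{rate}
P_\eta(|T_n-\eta|>\varepsilon)\le2e^{-\lambda^2n\varepsilon^2},\qquad 0<\varepsilon\le1 .
\end{equation}

\section{Efficiency of the SM-MH Algorithm on Long Tests}
Convergence and its rate are now established, and it remains to see what they imply for the Metropolis-Hastings step. In this section the model is a bounded 2PL, and $f_0$ is positive and continuously differentiable. Constants may depend on $K$, $f_0$ and $\eta$, but not on $n$.

Let $j$ be the index with $Z_j=T_n$, and put $Y_r=\one{Z_r<T_n}$. Ties have probability zero, so $Y_j=0$ and $\sum_{r=0}^nY_r=X_+$. The SM-MH algorithm moves from its current value $\theta$ to $T_n$ with probability $\min\{1,\alpha\}$, where $\log\alpha=h(T_n)-h(\theta)$ and
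\[
h(t)=\log\frac{f_0(t)\prod_{i=1}^nF_i(t)^{X_i}(1-F_i(t))^{1-X_i}}
{F_j'(t)\prod_{0\le r\le n,\,r\ne j}F_r(t)^{Y_r}(1-F_r(t))^{1-Y_r}} .
\]
Cancelling common factors (see the Appendix) shows that
\begin{equation}\label{alpha}
|\log\alpha-U(T_n-\theta)|\le C|T_n-\theta|,\qquad U=\sum_{i=1}^na_i(X_i-Y_i),
\end{equation}
whenever $\theta$ and $T_n$ lie in $[\eta-1,\eta+1]$.

Let $\acc_n(\eta)=E_\eta\min\{1,\alpha\}$ for the current value $\theta=\eta$. Given the responses, the true ability is itself a draw from the posterior \citep[cf.][]{Rubin}, independent of the auxiliary variables. Hence $E\acc_n(\eta)$ is exactly the \emph{stationary acceptance rate} of the chain, averaged over students.

\subsection{The Simplest Case}
\begin{theorem}\label{rasch}
If the $a_i$ are equal, there is a constant $c$ such that $\acc_n(\eta)\ge1-c/\sqrt n$. Moreover, a chain started at an SM-AB draw accepts all of its next $M$ proposals, and so coincides with the SM-AB algorithm for $M$ steps, with $P_\eta$-probability at least $1-cM/\sqrt n$.
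\end{theorem}
\begin{proof}
The sums match, so $U=a_1Y_0\in[0,K]$. Put $d(t)=\min\{1,|t-\eta|\}$. Since $1-\min\{1,\alpha\}\le\min\{1,|\log\alpha|\}$ and $K\ge1$, (\ref{alpha}) gives
\[
1-\min\{1,\alpha\}\le(C+K)\,[d(T_n)+d(\theta)]
\]
for all $\theta$ and $T_n$. Integrating (\ref{rate}) gives $E_\eta d(T_n)\le\sqrt\pi/(\lambda\sqrt n)$. For the first claim, take $\theta=\eta$. For the second, note that at the first rejection $\theta$ is the preceding proposal, and sum over the $M$ steps.
\end{proof}

\subsection{The General Case}
When the discriminations differ, matching the sums does not match the weighted sums. Then $U$ is typically of order $\sqrt n$, which offsets the gain in (\ref{rate}). To describe the outcome, put
\[
w_i=F_i(\eta)(1-F_i(\eta)),\qquad A_k=\sum_{i=1}^na_i^kw_i,\qquad
\rho_n(\eta)=\frac{A_1}{\sqrt{A_0A_2}} .
\]
The number $\rho_n(\eta)$ is the correlation, given $\eta$, between the score $\sum_iX_i$ and the sufficient statistic $\sum_ia_iX_i$. The following theorem is proved in the Appendix.

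\begin{theorem}\label{general}
For every $\eta$, \ $\acc_n(\eta)-\frac2\pi\arcsin\rho_n(\eta)\to0$.
\end{theorem}

\begin{example}[Two Discriminations]
Let $b_i=0$ and let $a_i$ alternate between $1$ and $2$. Then $\rho_n(0)\to3/\sqrt{10}$, so $\acc_n(0)\to\frac2\pi\arctan3\approx0.795$.
\end{example}

Observe that $1-\rho_n^2=\min_c\sum_iw_i(a_i-c)^2/A_2$. For each $\eta$, this lies between two positive multiples of the ordinary variance of the numbers $a_1,\dots,a_n$. If that variance tends to zero, then $\acc_n(\eta)\to1$ for every $\eta$. If it does not, then along one subsequence $\limsup\acc_n(\eta)<1$ for every $\eta$. By dominated convergence and Fatou's lemma, \emph{the stationary acceptance rate tends to one if and only if the variance of the discriminations tends to zero}.

\section{Discussion}
The only earlier argument for the convergence of $T_n$ that we know of is that of \citet{BMM}. They compare the two samples at a common point, which produces a symmetric random walk of random length. They then take limits inside indicators and substitute a random rank. For the rate they start afresh, with Hoeffding's inequality and two auxiliary estimators. We compare the samples at two different points, $t$ and $\eta$. The difference then has a drift, and a single tail bound replaces all of these steps.

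The ingredients are classical. The passage from order statistics to counts is also used by \citet{BMM}. Combining it with Hoeffding's inequality is the textbook treatment of a sample quantile of non-random rank \citep[Section~2.3.2]{Serfling}, which \citet{Xia} carries out for non-identical distributions; see \citet{MW} for exact conditions for weak consistency of the median. What Theorem~\ref{main} adds is that the random rank is itself a sum of independent terms given $\eta$, and can be absorbed into the same sum. Consistent estimation from the score, under conditions akin to (\ref{sep}), goes back to \citet{Stout} and \citet{Junker}. The proof of Theorem~\ref{general} uses a linearization in the manner of \citet{Bahadur} and \citet{Ghosh}, and a normal integral familiar from \citet{RGG}.

For practice, the message remains favourable. In a bounded 2PL the acceptance rate does not decay to zero on long tests, and Theorem~\ref{general} predicts it from the item parameters. Whether an equally cheap proposal can be accepted with probability tending to one for every such model is a question for further work.

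\section{Appendix}

\subsection{The Acceptance Ratio}
We verify (\ref{alpha}). Since $F_i(t)/(1-F_i(t))=e^{a_it+b_i}$,
\[
\log\prod_{i=1}^n\frac{F_i(t)^{X_i}(1-F_i(t))^{1-X_i}}{F_i(t)^{Y_i}(1-F_i(t))^{1-Y_i}}=Ut+\text{const},
\]
where the constant is free of $t$. If $j=0$, this is $h(t)$. If $j\ne0$, we use $F_j'=a_jF_j(1-F_j)$ and $Y_j=0$ to find
\[
h(t)=Ut+\text{const}+\log\frac{f_0(t)}{F_j(t)\,F_0(t)^{Y_0}(1-F_0(t))^{1-Y_0}} .
\]
Now $|(\log F_j)'|\le K$, and $\log f_0$, $\log F_0$ and $\log(1-F_0)$ are continuously differentiable. So $|h'-U|\le C$ on $[\eta-1,\eta+1]$, with $C$ non-random and free of $n$. This gives (\ref{alpha}).

\subsection{The Limiting Acceptance Rate}
We prove Theorem~\ref{general}, working under $P_\eta$. Put $\delta=T_n-\eta$ and $e_i=X_i-\one{Z_i<\eta}$. The $e_i$ are independent and bounded, with mean zero and variance $2w_i$. Each of $A_0,A_1,A_2$ lies between two positive multiples of $n$, and $F_i'(\eta)=a_iw_i$.

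First, we linearize. For $k\in\{0,1\}$, let
\[
H_k(v)=\frac1{\sqrt n}\sum_{i=1}^na_i^k\Bigl[\one{Z_i<\eta+v/\sqrt n}-\one{Z_i<\eta}\Bigr].
\]
Because $|F_i'|\le K$ and $|F_i''|\le K^2$, for fixed $v$ this has mean $vA_{k+1}/n+O(n^{-1/2})$ and variance $O(n^{-1/2})$. So $H_k(v)-vA_{k+1}/n\to0$ in probability. The convergence is uniform on bounded intervals: $H_k$ is non-decreasing, so the largest absolute error exceeds the largest one on a finite grid of mesh $\gamma$ by at most $K^2\gamma$. By (\ref{rate}), $\sqrt n\,\delta$ is bounded in probability, and we may substitute it for $v$:
\[
\sum_{i=1}^na_i^k(X_i-Y_i)=\sum_{i=1}^na_i^ke_i-\sqrt n\,H_k(\sqrt n\,\delta)
=\sum_{i=1}^na_i^ke_i-A_{k+1}\delta+o_P(\sqrt n).
\]
The left side is $Y_0\in\{0,1\}$ for $k=0$, and $U$ for $k=1$. Therefore
\[
\delta=\frac1{A_1}\sum_{i=1}^ne_i+o_P(n^{-1/2}),\qquad
U=\sum_{i=1}^n\Bigl(a_i-\frac{A_2}{A_1}\Bigr)e_i+o_P(\sqrt n).
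\]

Second, we find the limiting distribution of $\log\alpha$. Define
\[
V=\frac1{\sqrt{2A_2}}\sum_{i=1}^na_ie_i,\qquad
W=\frac1{\sqrt{2A_2}}\sum_{i=1}^n\Bigl(a_i-\frac{A_2}{A_1}\Bigr)e_i .
\]
Direct calculation gives $\operatorname{Var}V=1$, $\operatorname{Cov}(V,W)=0$ and $\operatorname{Var}W=\rho_n^{-2}-1$, which is bounded. By (\ref{alpha}) with $\theta=\eta$,
\[
\log\alpha=U\delta+o_P(1)=2W(V-W)+o_P(1).
\]
It suffices to prove the theorem along subsequences on which $\rho_n$ converges, say to $\rho\in(0,1]$. Put $\kappa=(\rho^{-2}-1)^{1/2}$. The summands of $V$ and $W$ are uniformly $O(n^{-1/2})$. By Lindeberg's central limit theorem, $(V,W)$ converges in distribution to $(N,\kappa N')$, with $N$ and $N'$ independent and standard normal.

Finally, we integrate. With $\varphi$ the standard normal density and $u$ real,
\[
E\min\{1,e^{2u(N-u)}\}=\int\min\{\varphi(x),\varphi(x-2u)\}\,dx=P(|N|>|u|).
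\]
The function $x\mapsto\min\{1,e^x\}$ is bounded and continuous, so $\acc_n(\eta)\to P(|N|>\kappa|N'|)$. The polar angle $\psi$ of $(N,N')$ is uniform, and the event in question is $|\sin\psi|<\rho$. Its probability is $\frac2\pi\arcsin\rho$. \qed

\end{document}
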